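\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{CVaR Optimal Stopping with Deferred Quantile Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeong and Hong showed that $O(\eps^{-4})$ trajectories suffice to find a stopping policy at which the gradient of the Conditional Value at Risk (CVaR) has norm $\eps$. Their guarantee requires a smooth CVaR objective and a lower bound $f_-$ on the growth of the reward distribution function at its quantile. We reduce the exponent from $4$ to $3$ and remove $f_-$ from the leading term. For sigmoid policies whose logits have bounded first and second derivatives, our algorithm uses
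\[
\tO\Bigl(\frac1{\beta\eps^3}+\min\Bigl\{\frac1{f_-\eps^2},\frac1{\beta\eps^4}\Bigr\}\Bigr)
\]
trajectories at tail level $\beta$. At a fixed reward scale, the bound depends on neither the horizon nor the dimension. The algorithm does not know $f_-$, remains correct when $f_-=0$, and controls every directional derivative of the unsmoothed CVaR. It first runs a variance-reduced ascent with coarse quantile information. The ascent leaves a chain of candidate policies, among which logarithmically many accurate tests find a stationary one. A lower bound shows that the second term is necessary. The rate is therefore minimax optimal up to logarithms when $f_-\le\beta\eps$. In fixed dimension, a variant is optimal up to logarithms for every $f_-\le\beta/256$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Stationary policies for CVaR stopping.}
The CVaR at level $\beta$ is the mean of the lowest $\beta$-fraction of a reward distribution~\cite{ru}. We ask how many simulated trajectories are needed to train a parametric stopping policy until its CVaR is nearly stationary. Throughout, $\eps$ bounds the norm of the gradient. Jeong and Hong~\cite{jh} measure the squared norm, so their exponent $2$ is $4$ in this convention.

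\paragraph{Deep and randomized optimal stopping.}
Neural stopping rules were developed by Becker, Cheridito, and Jentzen~\cite{becker}. Randomized rules with logistic stopping probabilities are analyzed in~\cite{bayer,guan} for the expected reward. For CVaR, Jeong and Hong~\cite{jh} combine the Rockafellar--Uryasev formula with a pathwise gradient. Their algorithm, DIOS, estimates the reward quantile from each batch, and their Theorem~4.2 gives the rate $O(\eps^{-4})$. That theorem is the closest earlier result. We use their model and their pathwise estimator.

\paragraph{Stochastic optimization of CVaR.}
Tamar, Glassner, and Mannor~\cite{tamar} prove asymptotic convergence of a CVaR gradient method. Soma and Yoshida~\cite{soma} treat nonconvex losses by smoothing. Jin et al.~\cite{jin} obtain $O(\eps^{-4})$ for a smoothed CVaR, and Gupte et al.~\cite{gupte} optimize certainty equivalents with twice differentiable utilities. The smoothed objectives have different stationary points from CVaR itself.

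\paragraph{Variance reduction and directional stationarity.}
Recursive gradient estimators~\cite{sarah,spider} give the rate $\eps^{-3}$ for expectations of smooth functions. This rate is optimal in several oracle models~\cite{arjevani,chen} and is attained by risk-neutral policy gradient~\cite{xu,paczolay}. The CVaR of a policy is instead a \emph{maximum} of smooth expectations, and the maximizer is unknown. For maxima that can be evaluated exactly, Pang, Razaviyayn, and Alvarado~\cite{pang} reach directional stationarity by examining all nearly active pieces; see also~\cite{niu}. We borrow this idea and the estimator of~\cite{sarah,spider}. The new difficulty is that deciding which pieces are nearly active can cost $\eps^{-4}$ samples at a single policy.

\paragraph{Four limitations of the existing guarantee.}
\begin{itemize}[leftmargin=2.6em,itemsep=2pt,topsep=2pt]
\item[\textbf{(L1)}] \textbf{Regularity of CVaR.} Theorem~4.2 of~\cite{jh} assumes that CVaR has a Lipschitz gradient and that all iterates satisfy a growth condition at the quantile. Atoms or gaps in the reward law can violate these conditions.
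\item[\textbf{(L2)}] \textbf{Horizon and tail level.} Its sample bound carries a factor $(T+1)^2\beta^{-2}$ at horizon $T$.
\item[\textbf{(L3)}] \textbf{Rate.} It uses order $\eps^{-4}$ trajectories.
\item[\textbf{(L4)}] \textbf{Quantile conditioning.} The quantile is estimated accurately in every iteration, so $f_-^{-2}$ multiplies the leading term.
\end{itemize}

\paragraph{Framework: addressing (L1) and (L2).}
We work with the slopes of the Rockafellar--Uryasev objective on a grid of thresholds. The signs of two slopes enclose all quantiles, whether or not CVaR is differentiable. We need one condition that~\cite{jh} does not impose, namely a bound on the second derivatives of the policy. It can be checked without knowing the reward law. For sigmoid policies, the resulting constant is independent of $T$.

\paragraph{Deferred tests and convergence: addressing (L3) and (L4).}
Along an optimization path, changes in a slope are much cheaper to estimate than its sign. We move the threshold by a rule based on these changes and postpone all accurate sign tests to the end. The cost of locating the quantile is then added to the cost of optimization.

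\paragraph{Contributions.}
\begin{itemize}[leftmargin=2em,itemsep=2pt,topsep=2pt]
\item We introduce \emph{Deferred-Quantile Optimal Stopping} (DQOS, Algorithm~\ref{alg}). It finds an $\eps$-stationary policy without any density, moment, or CVaR-smoothness condition (Theorem~\ref{thm:main}).
\item Under the growth condition of~\cite{jh}, DQOS has leading cost $\tO(\beta^{-1}\eps^{-3})$. The exponent $3$ persists when the distribution function grows only cubically at the quantile (Corollary~\ref{cor:rates}).
\item We prove a matching lower bound for the additive quantile term. It also shows that cubic growth is the exact threshold for the rate $\tO(\eps^{-3})$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\end{itemize}

\section{Stopping policies and CVaR}
\label{sec:setup}

\subsection{Stopping policies}

\paragraph{Setup.}
Let $(S_t)_{t=0}^T$, $T\ge1$, be a Markov process with rewards $R_t=g_t(S_t)\ge0$. The learner can draw independent trajectories of the process. For $\theta\in\R^p$, the policy stops at time $t$ with probability $\phi_t^\theta:=\phi_t^\theta(S_t)$ if it has not yet stopped, and $\phi_T^\theta=1$. Given the trajectory, the stopping time $\tau_\theta$ equals $t$ with probability
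\[
\psi_t^\theta:=\phi_t^\theta\prod_{s<t}(1-\phi_s^\theta).
\]
The stopped reward has distribution function $F_\theta(x)=\E[\sum_t\psi_t^\theta\ind\{R_t\le x\}]$. Fix $\beta\in(0,1)$. Gradients are taken in $\theta$, and $\|\cdot\|$ denotes the Euclidean or operator norm.

\begin{assumption}[Quantile range]\label{asm:Q}
A number $Q>0$ is known such that $F_\theta(Q)>\beta$ for every $\theta$.
\end{assumption}

It suffices that $P(\max_tR_t\le Q)>\beta$. Under the condition $\E[R_t^2]\le M^2$ of~\cite{jh}, Markov's inequality allows $Q=M\sqrt{(T+1)/(1-\beta)}$, which is also the scale in their proof.

\begin{assumption}[Policy smoothness]\label{asm:G}
A number $\Gamma>0$ is known such that the following holds almost surely. The maps $\theta\mapsto\psi_t^\theta$ are $C^2$, and for every $c\in[0,1]^{T+1}$ the function $y_c(\theta):=\sum_tc_t\psi_t^\theta$ satisfies
\[
\|\nabla y_c\|\le\Gamma(\beta+y_c),\qquad\|\nabla^2y_c\|\le\Gamma^2(\beta+y_c)\qquad\text{on }\R^p.
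\]
\end{assumption}

Lemma~\ref{lem:policy} derives Assumption~\ref{asm:G} from ordinary derivative bounds.

\subsection{CVaR and stationarity}

Define
\begin{equation}\label{eq:W}
W(\theta,\nu):=\nu-\frac1\beta\,\E\Bigl[\sum_t\psi_t^\theta(\nu-R_t)^+\Bigr]=\int_0^\nu\Bigl(1-\frac{F_\theta(x)}\beta\Bigr)dx .
\end{equation}
By~\cite{ru}, the CVaR of the stopped reward is $V_\beta(\theta)=\max_\nu W(\theta,\nu)$. The maximizers form an interval $I(\theta)\subset[0,Q]$ whose left endpoint is the lower $\beta$-quantile $\nu^*(\theta)$. Since $0\le V_\beta\le Q$, the initial gap $D_0:=\sup V_\beta-V_\beta(\theta_0)$ is at most $Q$.

We call $\theta$ \emph{$\eps$-stationary} if
\[
\cG(\theta):=\max_{\nu\in I(\theta)}\|\nabla W(\theta,\nu)\|\le\eps .
\]
By Danskin's theorem, the derivative of $V_\beta$ in direction $v$ is $\max_{\nu\in I(\theta)}\langle\nabla W(\theta,\nu),v\rangle$. Thus $\cG(\theta)$ is the largest derivative in a unit direction. It equals $\|\nabla V_\beta(\theta)\|$ whenever that gradient exists.

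Assumption~\ref{asm:G} permits two differentiations under the expectation and gives $\|\nabla F_\theta(x)\|\le\Gamma(\beta+F_\theta(x))$. Also, $F_\theta\le\beta$ to the left of any maximizer. Hence
\begin{equation}\label{eq:lip}
\|\nabla W(\theta,\nu)-\nabla W(\theta,\nu')\|\le\frac{2\Gamma}\beta|\nu-\nu'|,\qquad\cG(\theta)\le2\Gamma Q .
\end{equation}

\paragraph{Quantile width.}
The sample bound will depend on the flatness of $F_\theta$ near level $\beta$, measured by
\[
\omega_\theta(\gamma):=\operatorname{Leb}\{x\in[0,Q]:|F_\theta(x)-\beta|\le\beta\gamma\}\le Q .
\]
Assumption~4.1(a) of~\cite{jh} requires, at every iterate,
\begin{equation}\label{eq:growth}
F_\theta(\nu^*(\theta)+u)\ge\beta+f_-u,\qquad F_\theta(\nu^*(\theta)-u)\le\beta-f_-u\qquad(0\le u\le\delta_0).
\end{equation}
This implies $\omega_\theta(\gamma)\le2\beta\gamma/f_-$ whenever $\beta\gamma<f_-\delta_0$. We assume~\eqref{eq:growth} only where stated.

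\section{CVaR through threshold slopes}
\label{sec:framework}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{Horizon-free smoothness}

\begin{lemma}[Policy classes]\label{lem:policy}
Assumption~\ref{asm:G} holds in each of the following cases, where the bounds are required almost surely for all $\theta$ and $t<T$.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=1pt,topsep=1pt]
\item $\phi_t^\theta=(1+e^{-z_t^\theta})^{-1}$ with $C^2$ logits satisfying $\|\nabla z_t^\theta\|\le G$ and $\|\nabla^2z_t^\theta\|\le G^2$. Here $\Gamma=4G\log(e/\beta)$.
\item $\phi_t^\theta$ is $C^2$ with $\|\nabla\phi_t^\theta\|\le G$ and $\|\nabla^2\phi_t^\theta\|\le G^2$. Here $\Gamma=2TG/\beta$.
\end{enumerate}
\end{lemma}

\subsection{Brackets}

For an integer $m\ge1$, let $h:=Q/m$ and $\nu_j:=jh$. \emph{Cell} $j$ is the interval $[\nu_{j-1},\nu_j]$. For $0\le j\le m+1$, its slope is
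\[
s_j(\theta):=\frac{W(\theta,\nu_j)-W(\theta,\nu_{j-1})}h .
\]
By~\eqref{eq:W} and Assumption~\ref{asm:Q},
\begin{equation}\label{eq:mono}
1=s_0\ge s_1\ge\dots\ge s_{m+1},\qquad s_{m+1}<0,\qquad W(\theta,\nu_i)=h\sum_{j=1}^is_j(\theta).
\end{equation}

\begin{lemma}[Bracket]\label{lem:bracket}
Let $-1\le A<B\le m+1$ be integers with $s_{A+1}(\theta)>0>s_B(\theta)$. Then
\[
\cG(\theta)\le\max_{A<i<B}\|\nabla W(\theta,\nu_i)\|+2\Gamma h/\beta .
\]
\end{lemma}

\subsection{Pathwise slope estimates}

For one trajectory and $1\le j\le m$, define
\[
Y_j(\theta):=1+\frac1\beta\sum_t\psi_t^\theta\,\frac{(\nu_j-R_t)^+-(\nu_{j-1}-R_t)^+}h,\qquad
Z_j(\theta):=\bigl(Y_j(\theta),\nabla Y_j(\theta)/\Gamma\bigr).
\]
Let $X_j:=2-s_j\ge1$. Then $\E[Z_j]=(X_j,-\nabla s_j/\Gamma)$, so any estimate of $\E[Z_j]$ yields estimates of $s_j$ and $\nabla s_j$.

\begin{lemma}[Local bounds]\label{lem:local}
For all $\theta,\theta'$ we have $\|Z_j\|\le\sqrt2\,Y_j$ and $Y_j\le2/\beta$ almost surely, and
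\[
\E[Y_j^2]\le2X_j^2/\beta,\qquad\|\nabla^2s_j\|\le\Gamma^2X_j,\qquad X_j(\theta)\le e^{\Gamma\|\theta-\theta'\|}X_j(\theta').
\]
If $\theta$ and $\theta'$ are within distance $1/\Gamma$ of $\theta^\circ$, then $\|Z_j(\theta)-Z_j(\theta')\|\le4\Gamma\|\theta-\theta'\|\,Y_j(\theta^\circ)$.
\end{lemma}

\section{Deferred-Quantile Optimal Stopping}
\label{sec:dqos}

\subsection{The cost of following the quantile}

We first describe the idea. An ascent step gains order $\eps^2$. To check that a change of threshold loses less than this, one must compare two values of $W$ to accuracy $\eps^2$. Such a test is expensive when $F_\theta$ is flat, and there may be $\eps^{-2}$ steps.

Suppose instead that the threshold crosses cell $j$ upward at $\theta$ and later downward at $\theta'$. The two moves together change $W$ by $h(s_j(\theta)-s_j(\theta'))$. This difference can be bounded from estimates of $\nabla s_j$ along the path, without knowing either sign. We allow the downward move unless the slope has increased. If it has increased, then $s_j(\theta)<0$ or $s_j(\theta')>0$, and either inequality supplies one side of a bracket. Refused moves therefore link policies into a chain that can be searched by bisection.

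\subsection{The DQOS algorithm}

\paragraph{Parameters.}
Given $0<\eps\le\Gamma Q$ and $\delta\in(0,1)$, set
\[
\alpha:=\frac\eps{\Gamma Q},\quad a:=\frac\alpha{40},\quad\eta:=\frac a\Gamma,\quad K:=\lceil a^{-2}\rceil,\quad m:=\Bigl\lceil\frac2{a\beta}\Bigr\rceil,\quad H:=\sum_{i=1}^m\frac1i,\quad\mu:=\frac{a^2m}H,
\]
\[
i_{\max}:=\Bigl\lceil\log_2\frac{32000H}{\alpha^2}\Bigr\rceil,\qquad\ell:=\log\frac{2K(m+2i_{\max})}\delta,\qquad n(u):=\frac{1000\,\ell}{\beta u^2}.
\]
Note that $\ell=O(\log(2/(\alpha\beta\delta)))$ and $h\le a\beta Q/2$.

\paragraph{Estimates.}
We apply the recursion of~\cite{sarah,spider} to all cells at once. If $k$ is a multiple of $\lceil1/a\rceil$, let $\widehat Z_{k,j}$ be the mean of $Z_j(\theta_k)$ over $\lceil n(a)\rceil$ fresh trajectories. Otherwise, add to $\widehat Z_{k-1,j}$ the mean of $Z_j(\theta_k)-Z_j(\theta_{k-1})$ over $\lceil a\,n(a)\rceil$ fresh trajectories. All cells share the same batch. Write
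\[
\widehat Z_{k,j}=(2-\hat s_{k,j},\,-\hat u_{k,j}/\Gamma),\qquad\hat g_{k,i}:=h\sum_{j=1}^i\hat u_{k,j}.
\]
An index $i\in\{0,\dots,m\}$ is \emph{steep} in iteration $k$ if $\|\hat g_{k,i}\|\ge\eps/2$.

The \emph{single-batch variant} draws $\lceil1000(\ell+p\log(401/a^2))/(\beta a^2)\rceil$ trajectories once. In every iteration, it takes $\widehat Z_{k,j}$ to be the mean of $Z_j(\theta_k)$ over these trajectories.

\paragraph{Tests.}
Algorithm~\ref{alg} marks some iterations $k$ as \emph{candidates} and assigns them indices $A_k<B_k$. A candidate is \emph{left-safe} if $s_{A_k+1}(\theta_k)>0$ and \emph{right-safe} if $s_{B_k}(\theta_k)<0$. Every candidate either is a \emph{root} or has an earlier candidate as its \emph{parent}.

For a candidate $k$ with parent $o$, the routine $\textsc{Test}(o,k)$ runs rounds $u=2^{-3},2^{-4},\dots,2^{-i_{\max}}$. Round $u$ estimates $s_{B_o}(\theta_o)$ and $s_{A_k+1}(\theta_k)$ by sample means of the corresponding $2-Y_j$ over $\lceil n(u)\rceil$ fresh trajectories. If the first estimate is below $-2u$, the routine returns ``parent''. Otherwise, if the second is above $2u$, it returns ``child''. If no round returns, or if the main loop ends without reaching the exit in line~\ref{ln:exit}, DQOS outputs $\theta_0$.

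\begin{algorithm}[t]
\caption{DQOS for CVaR optimal stopping}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\theta_0,\beta,Q,\Gamma,\eps,\delta$
\STATE $J\leftarrow m$; \ $r_j\leftarrow-\infty$ for $1\le j\le m$
\FOR{$k=0,\dots,K-1$}
\STATE Compute $\hat s_{k,j}$, $\hat u_{k,j}$, and $\hat g_{k,i}$
\STATE \emph{Retreat:} while $J\ge1$ and $\hat s_{k,J}<-8a$, set $J\leftarrow J-1$
\STATE $A_k\leftarrow$ the largest steep index that is at most $J$, or $-1$ if there is none
\IF{$A_k\ge0$ and every $j$ with $A_k<j\le J$ has $\hat s_{k,j}\le2a$ and $r_j\le\mu/(j-A_k)$}
\STATE \emph{Descend:} $J\leftarrow A_k$
\ELSE
\STATE Mark $k$ as a candidate. It is a root if $A_k=-1$ or if $\hat s_{k,j}>2a$ for some $A_k<j\le J$. Otherwise choose $A_k<j\le J$ with $r_j>\mu/(j-A_k)$ and make $o_j$ the parent of $k$. \label{ln:parent}
\STATE \emph{Advance:} while $J$ is not steep, $J<m$, and $\hat s_{k,J+1}\ge-2a$, set $J\leftarrow J+1$, $r_J\leftarrow0$, $o_J\leftarrow k$
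\STATE If $J$ is steep, set $B_k\leftarrow J$. Otherwise set $B_k\leftarrow J+1$ and exit the for-loop. \label{ln:exit}
\ENDIF
\STATE $\theta_{k+1}\leftarrow\theta_k+\eta\,\hat g_{k,J}/\|\hat g_{k,J}\|$
\STATE $r_j\leftarrow r_j+\langle\hat u_{k,j},\theta_{k+1}-\theta_k\rangle-5a^2$ for $1\le j\le J$
\ENDFOR
\STATE Follow parents from the last candidate to a root, obtaining $k_0<\dots<k_b$; \ $\mathrm{lo}\leftarrow0$, $\mathrm{hi}\leftarrow b$
\WHILE{$\mathrm{lo}<\mathrm{hi}$}
\STATE $i\leftarrow\lceil(\mathrm{lo}+\mathrm{hi})/2\rceil$. If $\textsc{Test}(k_{i-1},k_i)$ returns ``parent'', set $\mathrm{hi}\leftarrow i-1$. Otherwise set $\mathrm{lo}\leftarrow i$.
\ENDWHILE
\RETURN $\hat\theta:=\theta_{k_{\mathrm{lo}}}$
\end{algorithmic}
\end{algorithm}

\subsection{Finite-time convergence}

Assumptions~\ref{asm:Q} and~\ref{asm:G} are in force in this subsection. The three lemmas apply to both versions of the estimator.

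\begin{lemma}[Accuracy]\label{lem:acc}
There is an event $\cE$ of probability at least $1-\delta$ on which
\begin{equation}\label{eq:acc}
|\hat s_{k,j}-s_j(\theta_k)|\le aX_j(\theta_k),\qquad\|\hat u_{k,j}-\nabla s_j(\theta_k)\|\le a\Gamma X_j(\theta_k)
\end{equation}
for every executed iteration $k$ and every $1\le j\le m$. On $\cE$, each estimate $\hat s$ of a slope $s$ in round $u$ of a test also satisfies $|\hat s-s|\le u(2-s)$.
\end{lemma}

\begin{lemma}[Ascent without accurate quantiles]\label{lem:ascent}
On $\cE$, every iterate satisfies
\begin{equation}\label{eq:ascent}
V_\beta(\theta_k)\ge V_\beta(\theta_0)+4a^2Qk-21aQ .
\end{equation}
The main loop exits in line~\ref{ln:exit} at an iteration $k^*\le D_0/(4a^2Q)+6/a$.
\end{lemma}

Call $\gamma\in(0,\alpha]$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\gamma\,\omega_{\theta_k}(\gamma)\le\alpha^2Q\qquad\text{for every iterate }\theta_k .
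\end{equation}
Since $\omega_\theta\le Q$, the value $\gamma=\alpha^2$ is always admissible. The algorithm does not use $\gamma$.

\begin{lemma}[Margin of a link]\label{lem:link}
On $\cE$, let $k$ be a candidate with parent $o$, let $\gamma$ be admissible, and put $\gamma':=\gamma/(6400H)$. Then
\[
s_{B_o}(\theta_o)<-\gamma'\qquad\text{or}\qquad s_{A_k+1}(\theta_k)>\gamma'.
\]
\end{lemma}

\begin{theorem}[Finite-time convergence]\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumptions~\ref{asm:Q} and~\ref{asm:G}, let $0<\eps\le\Gamma Q$ and $\delta\in(0,1)$, and let $N$ be the number of trajectories drawn by DQOS. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=1pt,topsep=1pt]
\item The output satisfies $\cG(\hat\theta)\le\eps$ and $V_\beta(\hat\theta)\ge V_\beta(\theta_0)-\eps/\Gamma$.
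\item For every admissible $\gamma$,
\begin{equation}\label{eq:N}
N\le C\Bigl(\frac{\ell\,D_0\Gamma^3Q^2}{\beta\eps^3}+\frac{\ell^4}{\beta\gamma^2}\Bigr).
\end{equation}
\end{enumerate}
DQOS evaluates each trajectory at no more than two parameters. The single-batch variant satisfies \textbf{(a)} and \textbf{(b)} with the first term of~\eqref{eq:N} replaced by $\ell\,p\,\Gamma^2Q^2/(\beta\eps^2)$.
\end{theorem}

Below, $\tO$ hides powers of $\ell$.

\begin{corollary}[Rates]\label{cor:rates}
In Theorem~\ref{thm:main}, DQOS has the following sample bounds.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=1pt,topsep=1pt]
\item With no further assumption, $N=\tO(\Gamma^4Q^4/(\beta\eps^4))$.
\item If the iterates satisfy~\eqref{eq:growth}, then
\[
N=\tO\Bigl(\frac{D_0\Gamma^3Q^2}{\beta\eps^3}+\frac{\Gamma^2Q^2}{\beta\eps^2}+\frac{\Gamma^2Q}{f_-\eps^2}+\frac\beta{f_-^2\delta_0^2}\Bigr).
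\]
\item Suppose that $\omega_{\theta_k}(\gamma)\le c_0\gamma^{1/\rho}$ for all $k$ and $\gamma>0$, where $\rho\ge1$. Then $N=\tO(\eps^{-\max\{3,\,4\rho/(\rho+1)\}})$ for fixed $\beta,\Gamma,Q,c_0$.
\item Suppose that the iterates satisfy~\eqref{eq:growth} almost surely, and fix the problem constants. For small $\zeta>0$, a deterministic budget of $O(\zeta^{-3/2}\log(1/\zeta))$ trajectories yields a pair $(\hat\theta,\hat\nu)$ with
\[
\E\bigl[\cG(\hat\theta)^2+(\hat\nu-\nu^*(\hat\theta))^2\bigr]\le\zeta .
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Part (d) uses the error criterion of~\cite[Theorem~4.2]{jh}, where the budget is $O(\zeta^{-2})$ and the bound holds at an unidentified best iterate. With $\zeta=\eps^2$, the budget in their proof is at least of order
\[
\frac{D_0L_VC_\psi^2(T+1)^2(Q^2+f_-^{-2})}{\beta^2\eps^4},
\]
where $L_V$ is the assumed Lipschitz constant of $\nabla V_\beta$ and $C_\psi$ bounds $\|\nabla\psi_t^\theta\|$. For sigmoid policies, the leading term of (b) is $\tO(D_0G^3Q^2/(\beta\eps^3))$.
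\end{remark}

\section{Lower bound}
\label{sec:lower}

The next theorem applies to every algorithm. The learner may know the policy class, observe whole trajectories, and reuse them freely.

\begin{theorem}[Cost of locating the quantile]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $0<\beta\le1/2$ and $0<384\eps\le w\le1$. There are two stopping problems with $T=p=1$, rewards in $[0,4]$, and a sigmoid policy with $G=2$, which differ only in the law of $S_0$ and have these properties.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=1pt,topsep=1pt]
\item In both problems, $V_\beta$ has a $1$-Lipschitz derivative, and~\eqref{eq:growth} holds at every $\theta$ with $f_-=576\beta\eps^2/w^2$ and $\delta_0=1/2$.
\item If an algorithm uses at most $N$ trajectories and, in each problem, returns an $\eps$-stationary parameter with probability at least $2/3$, then $N\ge cw^2/(\beta\eps^4)$.
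\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax rates]\label{cor:minimax}
Let $\beta\le1/2$ and $\eps\le1/384$. Consider sigmoid policies with $G=2$ and $p$ parameters, rewards in $[0,4]$, arbitrary horizons, and success probability $2/3$.
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2em,itemsep=1pt,topsep=1pt]
\item Let $0<f_-\le\beta/256$. Over the problems satisfying~\eqref{eq:growth} at every $\theta$ with $\delta_0=1/2$, the minimax number $N^*$ of trajectories satisfies
\[
\Omega(\Lambda)\le N^*\le\tO\Bigl(\frac{\min\{p,1/\eps\}}{\beta\eps^2}+\Lambda\Bigr),\qquad\Lambda:=\min\Bigl\{\frac1{f_-\eps^2},\frac1{\beta\eps^4}\Bigr\}.
\]
In particular, $N^*=\widetilde\Theta(\Lambda)$ if $p$ is fixed or if $f_-\le\beta\eps$.
\item Fix $\beta$ and $\rho\ge3$. Over the problems with $\omega_\theta(\gamma)\le16\gamma^{1/\rho}$ for all $\theta$ and $\gamma$, the minimax number of trajectories is $\widetilde\Theta(\eps^{-4\rho/(\rho+1)})$ as $\eps\to0$, uniformly in $p$.
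\end{enumerate}
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

A stationary policy for CVaR stopping can be found with logarithmically many accurate quantile tests. Deferring these tests lets variance reduction lower the sample exponent from $4$ to $3$ without smoothing CVaR. The flatness of the reward law enters through one additive term, and that term is necessary.

\paragraph{Limitations and future work.}
Our guarantee concerns a new algorithm and does not improve the rate of DIOS itself. Assumption~\ref{asm:G} requires second derivatives of the policy on $\R^p$, so our hypotheses and those of~\cite{jh} are not nested. ReLU networks are not covered. We have not proved that the $\eps^{-3}$ term is necessary in high dimension. It agrees with the lower bounds of~\cite{arjevani,chen}, but those count oracle calls in different models. We make no claim of global optimality and report no experiments.

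\appendix

\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:policy}}

\begin{proof}
(a) Fix a trajectory and $\theta$, and put $N_t:=1+\sum_{s<t}\phi_s$. For $t<T$,
\begin{align*}
\nabla\log\phi_t&=(1-\phi_t)\nabla z_t,&\nabla^2\log\phi_t&=(1-\phi_t)\nabla^2z_t-\phi_t(1-\phi_t)\nabla z_t\nabla z_t^\top,\\
\nabla\log(1-\phi_t)&=-\phi_t\nabla z_t,&\nabla^2\log(1-\phi_t)&=-\phi_t\nabla^2z_t-\phi_t(1-\phi_t)\nabla z_t\nabla z_t^\top .
\end{align*}
Hence $\|\nabla\log\psi_t\|\le GN_t$ and $\|\nabla^2\log\psi_t\|\le2G^2N_t$ for all $t\le T$. It follows that
\[
\|\nabla\psi_t\|\le GN_t\psi_t,\qquad\|\nabla^2\psi_t\|\le3G^2N_t^2\psi_t .
\]
Let $v\ge1$. If $t'$ is the first time with $N_{t'}>v$, then
\[
\sum_t\psi_t\ind\{N_t>v\}=\prod_{s<t'}(1-\phi_s)\le e^{1-N_{t'}}\le e^{1-v}.
\]
If there is no such time, the sum is zero. With $L:=\log(e/\beta)\ge1$, we obtain
\begin{align*}
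\sum_tc_t\psi_tN_t&\le Ly_c+\int_L^\infty e^{1-v}dv=Ly_c+\beta,\\
\sum_tc_t\psi_tN_t^2&\le L^2y_c+\int_L^\infty2ve^{1-v}dv=L^2y_c+2(L+1)\beta .
\end{align*}
Thus $\|\nabla y_c\|\le GL(\beta+y_c)$ and $\|\nabla^2y_c\|\le12G^2L^2(\beta+y_c)$.

(b) As a function of $(\phi_0,\dots,\phi_{T-1})\in[0,1]^T$, the quantity $y_c$ is affine in each coordinate and takes values in $[0,1]$. Its first partial derivatives are therefore bounded by $1$, its mixed second partials by $2$, and its pure second partials vanish. The chain rule gives $\|\nabla y_c\|\le TG\le\Gamma\beta$ and $\|\nabla^2y_c\|\le2T^2G^2\le\Gamma^2\beta$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:bracket}}

\begin{proof}
By~\eqref{eq:mono}, $B\ge A+2$. The function $W(\theta,\cdot)$ is concave, with $W(\theta,\nu_{A+1})>W(\theta,\nu_A)$ and $W(\theta,\nu_{B-1})>W(\theta,\nu_B)$. Hence $I(\theta)\subset(\nu_A,\nu_B)$. Every point of that interval is within $h$ of some $\nu_i$ with $A<i<B$. Apply~\eqref{eq:lip}.
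\end{proof}

\subsection*{Proof of Lemma~\ref{lem:local}}

\begin{proof}
We have $Y_j=1+y_c/\beta$ for a vector $c\in[0,1]^{T+1}$ that does not depend on $\theta$. Thus $1\le Y_j\le2/\beta$, $\|\nabla Y_j\|\le\Gamma Y_j$, and $\|\nabla^2Y_j\|\le\Gamma^2Y_j$. These give $\|Z_j\|\le\sqrt2Y_j$, $\E[Y_j^2]\le2X_j/\beta\le2X_j^2/\beta$, and $\|\nabla^2s_j\|\le\Gamma^2X_j$.

The function $\log Y_j$ is $\Gamma$-Lipschitz, so $Y_j(\theta)\le e^{\Gamma\|\theta-\theta'\|}Y_j(\theta')$. Taking expectations gives the comparison for $X_j$. On the ball of radius $1/\Gamma$ about $\theta^\circ$, the Jacobian of $Z_j$ has norm at most $\sqrt2\,\Gamma Y_j\le\sqrt2\,e\,\Gamma Y_j(\theta^\circ)\le4\Gamma Y_j(\theta^\circ)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:acc}}

\begin{proof}
We use the Bernstein form of~\cite[Theorem~3.4]{pinelis}. Let $(d_i)$ be martingale differences in a Euclidean space. If $\|d_i\|\le b$ and $\sum_i\E[\|d_i\|^2\mid\text{past}]\le v$ almost surely, then
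\[
P\Bigl(\bigl\|\textstyle\sum_id_i\bigr\|>\sqrt{2v\ell}+2b\ell/3\Bigr)\le2e^{-\ell}.
\]
We apply this with $X\ge1$, $u\le1/8$, and
\begin{equation}\label{eq:bv}
b=\frac{16}{\beta n(u)},\qquad v=\frac{36X^2}{\beta n(u)},\qquad\text{so that}\quad\sqrt{2v\ell}+\frac{2b\ell}3\le X\bigl(u\sqrt{0.072}+0.011u^2\bigr)\le\frac{uX}3 .
\end{equation}

\emph{Recursive estimates.} Fix $k<K$ and $j$. Let $k^\circ\le k$ be the latest multiple of $\lceil1/a\rceil$, and condition on the history before its batch is drawn. Put $\theta^\circ:=\theta_{k^\circ}$, $X:=X_j(\theta^\circ)$, and $n:=n(a)$. Since $k-k^\circ\le1/a$, the iterates $\theta_{k^\circ},\dots,\theta_k$ are within $1/\Gamma$ of $\theta^\circ$.

The error of $\widehat Z_{k,j}$ is a sum of martingale differences, one per trajectory. Differences after the loop exits are set to zero. By Lemma~\ref{lem:local}, the differences from the large batch have norm at most $6/(\beta n)$ and total variance at most $4X^2/(\beta n)$.

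Each summand in a small batch has norm at most $4aY_j(\theta^\circ)$ before averaging. The corresponding differences have norm at most $16/(\beta n)$. The at most $1/a$ small batches have total conditional variance at most
\[
\frac1a\cdot\frac{16a^2\cdot2X^2/\beta}{an}=\frac{32X^2}{\beta n}.
\]
So~\eqref{eq:bv} applies with $u=a$. Except with probability $2e^{-\ell}$, the error is at most $aX/3\le aX_j(\theta_k)$, where we used $X\le eX_j(\theta_k)$. This gives~\eqref{eq:acc}.

\emph{Tests.} Conditional on the past, an estimate in round $u$ is the mean of one fresh batch at a fixed parameter and cell. The large-batch bounds above and~\eqref{eq:bv} give the required accuracy except with probability $2e^{-\ell}$. There are at most $Km$ recursive estimates and $2Ki_{\max}$ test estimates. The total failure probability is at most $2e^{-\ell}K(m+2i_{\max})=\delta$.

\emph{Single batch.} All iterates lie within $K\eta\le2/(a\Gamma)$ of $\theta_0$. This ball has an $a/(100\Gamma)$-net with at most $(401/a^2)^p$ points. Apply the large-batch bound with $\ell+p\log(401/a^2)$ in place of $\ell$. Except with probability $2me^{-\ell}$, the error at every net point $\theta^\circ$ and cell $j$ is at most $aX_j(\theta^\circ)/3$. In particular, the sample mean of $Y_j(\theta^\circ)$ is at most $2X_j(\theta^\circ)$.

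If $\theta^\circ$ is the net point nearest to $\theta$, then $\|Z_j(\theta)-Z_j(\theta^\circ)\|\le aY_j(\theta^\circ)/25$. The error at $\theta$ is therefore at most $(1/3+3/25)\,aX_j(\theta^\circ)\le aX_j(\theta)$. The tests are treated as before.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:ascent}}

\begin{proof}
If $u\le1/8$ and $|\hat s-s|\le u(2-s)$, then $(1+u)s-2u\le\hat s\le(1-u)s+2u$. Hence
\begin{equation}\label{eq:signs}
\begin{aligned}
\hat s>2u&\Rightarrow s>0,&\qquad\hat s\le2u&\Rightarrow s\le4u,\\
\hat s<-2u&\Rightarrow s<0,&\hat s\ge-2u&\Rightarrow s\ge-5u .
\end{aligned}
\end{equation}
For $u=a\le1/40$, we also have
\begin{equation}\label{eq:signs2}
\hat s<-8a\Rightarrow s<-5a,\qquad\hat s\ge-8a\Rightarrow s\ge-11a .
\end{equation}

\emph{Cells below the threshold.} Let $J_k$ be the last value of $J$ in iteration $k$. After the retreat, \eqref{eq:signs2} and~\eqref{eq:mono} give $s_j(\theta_k)\ge-11a$ for all $j\le J$. Descending preserves this property, and so does advancing, by~\eqref{eq:signs}. Thus, for $1\le j\le J_k$, we have $X_j\le e^a(2+11a)\le3$ within distance $\eta$ of $\theta_k$. By~\eqref{eq:acc},
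\begin{equation}\label{eq:gerr}
\|\hat g_{k,i}-\nabla W(\theta_k,\nu_i)\|\le3a\Gamma Q\qquad(0\le i\le J_k).
\end{equation}
If a step is taken, Taylor's theorem and Lemma~\ref{lem:local} give, for $1\le j\le J_k$,
\begin{equation}\label{eq:taylor}
\bigl|s_j(\theta_{k+1})-s_j(\theta_k)-\langle\hat u_{k,j},\theta_{k+1}-\theta_k\rangle\bigr|\le3a\Gamma\eta+\tfrac32\Gamma^2\eta^2\le5a^2 .
\end{equation}

\emph{Registers.} Say that cell $j$ is crossed upward when $J$ passes from $j-1$ to $j$, and downward when $J$ passes from at least $j$ to below $j$. Suppose that $j\le J$ at the start of iteration $k$ and that cell $j$ was last crossed upward in iteration $o=o_j$. Then $r_j$ was reset in iteration $o$ and updated after each of the steps $o,\dots,k-1$. Summing~\eqref{eq:taylor} gives
\begin{equation}\label{eq:reg}
r_j\le s_j(\theta_k)-s_j(\theta_o)\le r_j+10a^2(k-o).
\end{equation}

We now follow the quantity $W(\theta,\nu_J)$ from the end of the retreat in iteration $0$ until $\theta_k$ is formed.

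\emph{Initial value.} After the first retreat, cells above $J$ have negative slope and cells up to $J$ have slope at least $-11a$. So $W(\theta_0,\nu_J)\ge\max_{0\le i\le m}W(\theta_0,\nu_i)-11aQ$. Rounding a maximizer down to the grid loses at most $h\le aQ$, because the integrand in~\eqref{eq:W} is at most $1$. The initial value is therefore at least $V_\beta(\theta_0)-12aQ$.

\emph{Policy steps.} Steps are taken only at steep indices. By~\eqref{eq:taylor} and $\eps=40a\Gamma Q$, each step gains at least $\eta\eps/2-5a^2Q=15a^2Q$.

\emph{Threshold moves.} An upward crossing of cell $j$ in iteration $i$ adds $hs_j(\theta_i)$, and a downward crossing subtracts it. By~\eqref{eq:signs} and~\eqref{eq:signs2}, this slope is at least $-5a$ in an advance, less than $-5a$ in a retreat, and at most $4a$ in a descent.

The crossings of a given cell alternate in direction. Pair each upward crossing with the next downward crossing, if there is one. At most one initial downward crossing and one final upward crossing remain. Over all cells, these unpaired crossings lose at most $m(4ah+5ah)=9aQ$.

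Consider a pair for cell $j$, occurring in iterations $o<i$. If the downward crossing is a retreat, the pair contributes $h(s_j(\theta_o)-s_j(\theta_i))\ge0$. If it is a descent, then $r_j\le\mu/(j-A_i)$, and by~\eqref{eq:reg} the pair loses at most
\[
10a^2h(i-o)+\frac{h\mu}{j-A_i}.
\]
For a fixed cell, the intervals $[o,i)$ are disjoint subsets of $[0,k)$. The first terms thus sum to at most $10a^2Qk$ over all cells. For a fixed iteration $i$, the numbers $j-A_i$ are distinct elements of $\{1,\dots,m\}$. The second terms thus sum to at most $h\mu H=a^2Q$ per iteration.

Combining these bounds and using $V_\beta\ge W$ gives
\[
V_\beta(\theta_k)\ge V_\beta(\theta_0)-12aQ-9aQ+(15-10-1)a^2Qk,
\]
which is~\eqref{eq:ascent}. Consequently $\theta_k$ can be formed only if $k\le(D_0+21aQ)/(4a^2Q)$. This number is less than $K$, since $D_0\le Q$ and $a\le1/40$. The loop therefore exits in line~\ref{ln:exit}, within the stated number of iterations.
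\end{proof}

\subsection*{Proof of Lemma~\ref{lem:link}}

\begin{proof}
Let $j$ be the cell chosen in line~\ref{ln:parent} of iteration $k$, and put $d:=j-A_k\ge1$. Cell $j$ was crossed upward in iteration $o$, so $j\le B_o$. Suppose that both conclusions fail. Then~\eqref{eq:mono} and~\eqref{eq:reg} give
\begin{equation}\label{eq:chain}
\gamma'\ge s_{A_k+1}(\theta_k)\ge s_j(\theta_k)>s_j(\theta_o)+\frac\mu d\ge s_{B_o}(\theta_o)+\frac\mu d\ge-\gamma'+\frac\mu d .
\end{equation}
In particular, $\gamma'd>\mu/2$.

Each slope is the average over its cell of the nonincreasing function $1-F_{\theta_k}/\beta$. For $\nu_{A_k+1}<x<\nu_{j-1}$, the value $1-F_{\theta_k}(x)/\beta$ therefore lies between $s_j(\theta_k)$ and $s_{A_k+1}(\theta_k)$. By~\eqref{eq:chain}, it lies in $[-\gamma',\gamma']$. Hence $\omega_{\theta_k}(\gamma')\ge(d-2)h$, a bound that is trivial when $d\le2$. It follows that
\[
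\gamma'\bigl(\omega_{\theta_k}(\gamma')+2h\bigr)\ge\gamma'dh>\frac{\mu h}2=\frac{a^2Q}{2H}.
\]
On the other hand, $\omega_{\theta_k}$ is nondecreasing, $\gamma\le\alpha$, and $2h\le\alpha Q$. By~\eqref{eq:adm},
\[
\gamma'\bigl(\omega_{\theta_k}(\gamma')+2h\bigr)\le\frac{\gamma\,\omega_{\theta_k}(\gamma)+2\gamma h}{6400H}\le\frac{2\alpha^2Q}{6400H}=\frac{a^2Q}{2H}.
\]
This is a contradiction.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on $\cE$. By Lemma~\ref{lem:ascent}, the loop exits at a candidate $k^*$. A parent is an earlier iteration in which an advance occurred, so it is a candidate. The chain $k_0<\dots<k_b=k^*$ is thus well defined.

\emph{Endpoints.} The root $k_0$ is left-safe. Indeed, either $A_{k_0}=-1$ and $s_0=1$, or some $j>A_{k_0}$ has $\hat s_{k_0,j}>2a$. In the second case, $s_{A_{k_0}+1}(\theta_{k_0})\ge s_j(\theta_{k_0})>0$ by~\eqref{eq:signs}. The last candidate is right-safe, because either $B_{k^*}=m+1$ or $\hat s_{k^*,B_{k^*}}<-2a$.

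\emph{Tests.} By~\eqref{eq:signs}, the answer ``parent'' implies that the parent is right-safe, and ``child'' implies that the child is left-safe. If round $u$ of $\textsc{Test}(o,k)$ gives no answer, then $s_{B_o}(\theta_o)\ge-5u$ and $s_{A_k+1}(\theta_k)\le4u$. For every admissible $\gamma$, Lemma~\ref{lem:link} then forces
\begin{equation}\label{eq:stop}
u>\frac\gamma{32000H}.
\end{equation}
Taking $\gamma=\alpha^2$ shows that every test answers by round $u=2^{-i_{\max}}$.

\emph{Part (a).} The bisection keeps $k_{\mathrm{lo}}$ left-safe and $k_{\mathrm{hi}}$ right-safe. After at most $\lceil\log_2K\rceil$ tests, it ends at a candidate $k$ with both properties. By the definition of $A_k$ and the advance rule, every index $A_k<i<B_k$ is at most $J_k$ and is not steep in iteration $k$. Lemma~\ref{lem:bracket} and~\eqref{eq:gerr} give
\[
\cG(\theta_k)\le\frac\eps2+3a\Gamma Q+\frac{2\Gamma h}\beta\le24a\Gamma Q\le\eps .
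\]
The bound on $V_\beta(\hat\theta)$ follows from~\eqref{eq:ascent} and $21aQ\le\eps/\Gamma$.

\emph{Part (b).} The main loop draws at most $1+ak^*$ large batches and $k^*$ small batches. By Lemma~\ref{lem:ascent}, their total size is
\[
O\bigl(n(a)(1+ak^*)\bigr)=O\Bigl(\frac{\ell D_0}{\beta Q\alpha^3}+\frac\ell{\beta\alpha^2}\Bigr).
\]
Within a test the batch sizes grow geometrically, so by~\eqref{eq:stop} one test draws $O(\ell H^2/(\beta\gamma^2))$ trajectories. Since $H=O(\ell)$ and $\log K\le\ell$, all tests together draw $O(\ell^4/(\beta\gamma^2))$. This term absorbs $\ell/(\beta\alpha^2)$ because $\gamma\le\alpha$. Substituting $\alpha=\eps/(\Gamma Q)$ proves~\eqref{eq:N}.

By construction, each batch is evaluated at one or two parameters. In the single-batch variant, the main loop draws $O(\ell p/(\beta\alpha^2))$ trajectories and the rest of the proof is unchanged.
\end{proof}

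\subsection*{Proof of Corollary~\ref{cor:rates}}

\begin{proof}
For (a), (b), and (c), apply~\eqref{eq:N} with the respective admissible values
\[
\gamma=\alpha^2,\qquad\gamma=\min\Bigl\{\alpha,\ \alpha\sqrt{\frac{f_-Q}{2\beta}},\ \frac{f_-\delta_0}{2\beta}\Bigr\},\qquad\gamma=\min\Bigl\{\alpha,\ \Bigl(\frac{\alpha^2Q}{c_0}\Bigr)^{\rho/(\rho+1)}\Bigr\},
\]
and recall that $D_0\le Q$.

For (d), run DQOS with $\eps=\sqrt\zeta/2$ and $\delta=\zeta/(4(4\Gamma^2+1)Q^2)$. Abort and output $\theta_0$ if it would exceed the budget~\eqref{eq:N}, computed with $D_0$ replaced by $Q$ and with the value of $\gamma$ used for (b). This does not happen on $\cE$. The budget is $O(\zeta^{-3/2}\log(1/\zeta)+\zeta^{-1}\log^4(1/\zeta))$.

Let $u:=\min\{\delta_0,\eps\}$. Draw $\lceil\log(2/\delta)/(2f_-^2u^2)\rceil$ fresh stopped rewards under $\hat\theta$, and let $\hat\nu$ be their empirical lower $\beta$-quantile, clipped to $[0,Q]$. Apply Hoeffding's inequality to the empirical distribution function at $\nu^*(\hat\theta)\pm u$. By~\eqref{eq:growth}, $|\hat\nu-\nu^*(\hat\theta)|\le u$ except with probability $\delta$. The error in (d) is thus at most $\zeta/2$ with probability at least $1-2\delta$. By~\eqref{eq:lip}, it never exceeds $(4\Gamma^2+1)Q^2$. Its expectation is at most $\zeta$.
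\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use Le Cam's two-point method. Put
\[
\kappa:=\frac{3\eps}w\le\frac1{128},\qquad\lambda:=64\kappa^2w=\frac{576\eps^2}w\le\frac1{256}.
\]
The state $S_0=S_1$ consists of a type in $\{1,\dots,5\}$ and an independent variable $\xi$ that is uniform on $[0,1]$. The problem with index $\sigma\in\{-1,+1\}$ is defined as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Type&Probability&$R_0$&$R_1$&$\phi_0^\theta$\\
\midrule
1&$\beta/4$&$0$&$1$&$\frac12-\frac14\cos\theta+2\kappa\sin\theta$\\[2pt]
2&$\beta$&$2-\xi$&$2+w+\xi$&$\frac12-\kappa\sin\theta$\\[2pt]
3&$\beta\lambda$&$2+w\xi$&$2+w\xi$&$\frac12$\\[2pt]
4&$\beta(\frac14-2\sigma\lambda)$&$0$&$0$&$\frac12$\\[2pt]
5&remainder&$4$&$4$&$\frac12$\\
\bottomrule
\end{tabular}
\end{center}
Types 4 and 5 have probabilities at least $\beta/8$ and $1/8$. Each stopping probability $\phi$ lies in $[0.2,0.8]$ and satisfies $|\phi'|,|\phi''|\le0.27$. Its logit $z$ has $|z'|\le0.27/0.16<1.7$ and $|z''|\le1.7+0.6\cdot1.7^2<4$. So $G=2$ is valid.

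\emph{Part (a).} On $(1,3+w)$, the stopped reward has a density. It equals $\beta\lambda/w=f_-\le\beta/256$ on $(2,2+w)$ and is at least $\beta/4$ on the rest of the interval. Moreover,
\begin{equation}\label{eq:F2}
F_\theta(2)=\beta(1-2\sigma\lambda-\kappa\sin\theta),\qquad F_\theta(2+w)=F_\theta(2)+\beta\lambda .
\end{equation}
Hence $I(\theta)$ is a single point $\nu_\sigma^*(\theta)$, and
\begin{equation}\label{eq:dist}
\operatorname{dist}\bigl(\nu^*_\sigma(\theta),[2,2+w]\bigr)\le4(\kappa|\sin\theta|+3\lambda)\le\tfrac5{64}.
\end{equation}
This proves~\eqref{eq:growth} with $\delta_0=1/2$.

Let $q(x):=P(2-\xi\le x<2+w+\xi)$. Then $0\le q\le1$, $q=1$ on $(2,2+w)$, and $\int_0^2q=1/2$. For $\nu\ge1$, differentiating~\eqref{eq:W} gives
\[
\partial_\theta W(\theta,\nu)=-\frac14\Bigl(\frac{\sin\theta}4+2\kappa\cos\theta\Bigr)+\kappa\cos\theta\int_0^\nu q .
\]
Writing $V_\sigma$ for the CVaR in problem $\sigma$, we obtain
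\begin{equation}\label{eq:Vprime}
V_\sigma'(\theta)=-\frac{\sin\theta}{16}+\kappa\,\iota_\sigma(\theta)\cos\theta,\qquad\iota_\sigma(\theta):=\int_2^{\nu_\sigma^*(\theta)}q .
\end{equation}
For $x\ge1$ we have $|\partial_\theta F_\theta(x)|\le\beta\kappa$. So $\nu_\sigma^*$ is Lipschitz with constant $\beta\kappa/f_-=1/(64\kappa)$. Since $|\iota_\sigma|\le2$, the derivative $V'_\sigma$ is Lipschitz with constant at most $1/16+2\kappa+1/64\le1$.

\emph{Part (b).} We show that no $\theta$ is $\eps$-stationary in both problems. Suppose that $\theta$ is, and put $t:=|\sin\theta|$. By~\eqref{eq:dist}, \eqref{eq:Vprime}, and $\eps=\kappa w/3$,
\[
\frac t{16}\le\frac{\kappa w}3+\kappa(w+4\kappa t+12\lambda)\le2\kappa w+\frac t{32}.
\]
Thus $t\le64\kappa w\le1/2$ and $\kappa t\le\lambda$. For $\sigma=-1$, equation~\eqref{eq:F2} gives $F_\theta(2)>\beta$, so $\iota_{-1}(\theta)\le0$. For $\sigma=+1$, it gives $F_\theta(2+w)\le\beta$, so $\iota_{+1}(\theta)\ge w$. Therefore
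\[
|V'_{+1}(\theta)-V'_{-1}(\theta)|\ge\kappa w|\cos\theta|\ge\tfrac{\sqrt3}2\kappa w>2\eps,
\]
a contradiction.

It follows that the two laws of $N$ trajectories have total variation distance at least $1/3$. For one trajectory, the laws differ only by moving mass $4\beta\lambda$ between types 4 and 5. Hence
\[
\mathrm{KL}\le\chi^2\le(4\beta\lambda)^2(8/\beta+8)\le192\beta\lambda^2 .
\]
Pinsker's inequality gives $1/9\le96N\beta\lambda^2$. Thus $N\ge w^2/(864\cdot576^2\,\beta\eps^4)$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
The problems of Theorem~\ref{thm:lower} extend to any $p$ by adding unused parameters. For the upper bounds, take $Q=4$, $\Gamma=8\log(e/\beta)$, and $\delta=1/3$, and abort the algorithm when its budget is exceeded.

(a) Apply Theorem~\ref{thm:lower} with $w=\min\{1,24\eps\sqrt{\beta/f_-}\}\ge384\eps$. The two problems have growth constant at least $f_-$, and $w^2/(\beta\eps^4)\ge\Lambda$. For the upper bound, use Corollary~\ref{cor:rates}(a) if $f_-<\beta\eps^2$. Otherwise use Corollary~\ref{cor:rates}(b), or its single-batch analogue if $p<1/\eps$. In this case both $1/(\beta\eps^2)$ and $\beta/f_-^2$ are at most $1/(f_-\eps^2)=\Lambda$.

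(b) The upper bound is Corollary~\ref{cor:rates}(c). For the lower bound, take $w=(576\eps^2)^{1/(\rho+1)}$, which lies in $[384\eps,1]$ for small $\eps$. Then $w=\lambda^{1/\rho}$ in the preceding proof. For $\gamma\le1/4$, the set defining $\omega_\theta(\gamma)$ lies in $(1,3+w)$, and the density bounds give
\[
\omega_\theta(\gamma)\le w\min\{1,2\gamma/\lambda\}+8\gamma\le10\gamma^{1/\rho}.
\]
For $\gamma>1/4$, we have $\omega_\theta(\gamma)\le4\le16\gamma^{1/\rho}$. Both problems thus belong to the class, and Theorem~\ref{thm:lower} gives $N=\Omega(w^2\eps^{-4})=\Omega(\eps^{-4\rho/(\rho+1)})$.
\end{proof}

\end{document}
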